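# A Gap Between the Gaussian RKHS and Deep Neural Networks: Sharp Rates for Representation and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Parhi and Belkin (2025) found functions in the Gaussian reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$ that no shallow ReLU network of bounded norm represents. They asked whether this gap survives depth and what it means for learning. We answer both questions. At every depth, uniform $\varepsilon$-approximation of the RKHS unit ball has cost $\Theta(1/\varepsilon)$. For inputs with tail exponent $p$, we determine the exact exponent of the worst-case learning rate of optimally tuned norm-regularized networks, in terms of their capacity to memorize labels. Depth never improves it. It is strictly worse than the exponent of Gaussian kernel ridge regression unless $(d,p)=(1,2)$. Without a tail condition the gap is exponential: on one fixed problem the kernel needs $O(\varepsilon^{-2})$ samples, and the networks need $\exp(\Omega(\varepsilon^{-1/2}))$. We also prove gaps for Gaussian inputs and for noiseless data.

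## 1 Introduction

Kernel machines and wide neural networks both learn by balancing the fit to the data against a norm. For a kernel machine this is the RKHS norm. For a network it is the size of the weights, which with one hidden layer gives the Radon bounded variation space $\mathcal R\mathrm{BV}^2$. Most comparisons of the two favor the network. On a bounded domain, for example, $\mathcal R\mathrm{BV}^2$ contains the Gaussian RKHS.

Kumar et al. (2025) showed that this inclusion fails on $\mathbb R^d$: a kernel machine with infinitely many centers can have finite RKHS norm and infinite network norm. They left two questions open.

> *Does the gap persist for deep networks?*

> *Does it make networks worse than kernels at learning from samples?*

The second question calls for a different kind of argument. A target of infinite cost may have cheap approximations, and a learner may adapt its regularization to the sample. A lower bound must therefore cover the whole regularization path.

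Our main result (Theorem 6) gives such a bound, together with a matching upper bound. Suppose that the target lies in the RKHS unit ball and that $\mathbb P(|X|>t)\le t^{-p}$. At the level of exponents, the worst-case sample size for squared error $\varepsilon$ is

$$
n_{\rm network}=\varepsilon^{-1-\alpha\left(\max\{\frac12,\frac1p\}+\frac1{2p+2}\right)},
\qquad\text{whereas}\qquad
n_{\rm kernel}\le\varepsilon^{-1-\frac d{d+p}} .
$$

Here $\alpha\in[\frac{2d}{d+3},2]$ records that networks of cost $K$ can memorize about $K^\alpha$ labels. The term $1/(2p+2)$ is the statistical price of the representation gap. With Cauchy-type tails in high dimension, networks of any depth need about $\varepsilon^{-3.5}$ samples, while the kernel needs at most $\varepsilon^{-2}$. As $p\to0$, the network exponent diverges and the kernel exponent stays below $2$.

The key idea is that a row of Gaussian bumps is equally expensive at every depth. A network that can afford those bumps can lower its training loss further by spending the same budget on noise elsewhere. Depth does not reduce the price of the signal, and it can only reduce the price of the noise.

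## 2 Related Work

**Kernels versus networks.** Many separations favor networks (Bach, 2017; Parhi and Nowak, 2023). In the other direction, Petrini et al. (2022) argue that shallow networks with sparse features generalize worse than lazy ones on smooth targets. The gap of Kumar et al. (2025) concerns exact representation with one hidden layer. Our rows of bumps are modeled on their example.

**Function spaces of deep networks.** The shallow cost was characterized by Ongie et al. (2020) and Parhi and Nowak (2021). Deep path norms are studied by Neyshabur et al. (2015) and E and Wojtowytsch (2020), and deep weight decay by Ongie and Parhi (2026). Nakhleh and Nowak (2026) proved that depth does not enlarge the univariate path-norm space, and deduced control of second-order variation along lines. Lemma 1(iv) is a form of their result, and the bare existence of a deep representation gap follows quickly from it. Lemma 3 extends the Radon-transform argument behind the Sobolev embedding of Mao et al. (2024) with a thresholding step.

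**Norm-based learning rules.** Parkinson et al. (2024) separate depth two from depth three by bounding the error of every Pareto-optimal network. We adopt their notion of a learning rule and their idea of comparing an accurate network with a cheap memorizing one. Our upper bound adapts the counting argument of Alon et al. (1997) and the offset method of Liang et al. (2015).

## 3 Problem Setup and Preliminaries

Let $B_R$ be the closed ball of radius $R$ in $\mathbb R^d$, let $\mathbf e$ be a fixed unit vector, and let $\sigma(t)=\max(t,0)$. Unless stated otherwise, constants $c,C>0$ may depend on the dimension, the depth and $p$.

### 3.1 Gaussian Reproducing Kernel Hilbert Space

Let $k(x,y)=\exp(-|x-y|^2/2)$, with RKHS $\mathcal H$. Its squared norm is a multiple of $\int|\hat f(\omega)|^2e^{|\omega|^2/2}d\omega$. Hence $\mathcal H$ embeds in every Sobolev space $H^s(\mathbb R^d)$. Also $\|f\|_\infty\le\|f\|_{\mathcal H}$.

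### 3.2 Deep Networks and Their Costs

A network with $L\ge1$ hidden layers of arbitrary finite widths is a function

$$f(x)=W_{L+1}\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_{L+1}.$$

As in $\mathcal R\mathrm{BV}^2$, biases are not penalized. We treat two costs:

$$
\text{path cost: }\ |W_{L+1}|\cdots|W_2|\,\varrho,\qquad\quad
\text{weight decay: }\ \Big(\tfrac1{L+1}\sum_l\|W_l\|_F^2\Big)^{(L+1)/2}.
$$

Absolute values of matrices are entrywise, and $\varrho$ lists the Euclidean norms of the rows of $W_1$. For either cost, $\mathcal C(f)$ is its infimum over the depth-$L$ parametrizations of $f$. Set $(r,A)=(1,2)$ for the path cost and $(r,A)=(\frac2{L+1},2^{L/2})$ for weight decay.

**Lemma 1.** *Let $f,g$ be networks.*

*(i) $f$ is $\mathcal C(f)$-Lipschitz, and $\mathcal C(a f(b\,\cdot+v)+a')=|ab|\,\mathcal C(f)$ for scalars $a,a',b$ and vectors $v$.*

*(ii) $\mathcal C(f+g)^r\le\mathcal C(f)^r+\mathcal C(g)^r$.*

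*(iii) $\mathcal C\big(\sum_jv_j\sigma(w_j\cdot x+b_j)\big)\le A\sum_j|v_j||w_j|$.*

*(iv) Along any line, the slope of $f$ has total variation at most $4\,\mathcal C(f)$.*

*Proof.* Rescaling the layers turns the weight-decay cost into $\prod_l\|W_l\|_F$, which dominates the path cost. Part (i) follows from this and from

$$|f(x)-f(y)|\le|W_{L+1}|\cdots|W_2|\,|W_1(x-y)|,\tag{1}$$

where the last absolute value is also entrywise. For (ii), run the networks in parallel. For (iii), carry the positive and negative parts of the shallow function through the extra layers.

For (iv), let $D_K$ be the set of differences of two convex $K$-Lipschitz functions. It contains $w\cdot x+b$ when $|w|\le K$. It is closed under $\sigma$, since $\sigma(u-v)=\max(u,v)-v$. If $g_i\in D_{K_i}$, then $\sum a_ig_i\in D_{\sum|a_i|K_i}$. So a network of path cost $K$ lies in $D_K$. The slope of each convex part varies by at most $2K$ along a line. ∎

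To include infinite width, let $\overline{\mathcal C}(f)$ be the infimum of those $K$ for which networks of cost at most $K$ approximate $f$ arbitrarily well on every finite set. It inherits (i) and (ii). Write

$$\Delta_mf=f((5m-1)\mathbf e)-2f(5m\mathbf e)+f((5m+1)\mathbf e),$$

and call these three points the $m$th *triple*. Part (iv) gives

$$\sum_m|\Delta_mf|\le4\,\overline{\mathcal C}(f).\tag{2}$$

### 3.3 Regularized Learning

For $p>0$, let $\mathcal P_p$ be the set of laws of $(X,Y)$ such that $|Y|\le2$, the function $f^*(x)=\mathbb E[Y\mid X=x]$ has $\|f^*\|_{\mathcal H}\le1$, and $\mathbb P(|X|>t)\le t^{-p}$ for $t\ge1$.

Given $n$ independent samples, define

$$\widehat{\mathcal L}(f)=\frac1n\sum_j(f(X_j)-Y_j)^2,\qquad \mathcal E(f)=\mathbb E\big(\tilde f(X)-f^*(X)\big)^2,$$

where $\tilde f$ is $f$ clipped to $[-2,2]$. Clipping only lowers the error, so our lower bounds also hold without it.

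**Definition (Regularized network).** A network $g$ *dominates* a network $f$ of the same depth if either

- $\mathcal C(g)\le\mathcal C(f)$ and $\widehat{\mathcal L}(g)<\widehat{\mathcal L}(f)-1/n$, or
- $\mathcal C(g)<\mathcal C(f)-1$ and $\widehat{\mathcal L}(g)\le\widehat{\mathcal L}(f)$.

A network is *regularized* if no network dominates it.

Every global minimizer of the training loss plus a positive multiple of the weight-decay or path penalty is regularized. So is every minimum-cost interpolant. A lower bound for all regularized networks therefore holds even if an oracle tunes the penalty.

### 3.4 The Memorization Exponent

Let $V(K)$ be the largest $M$ for which some points $x_1,\dots,x_M\in B_1$ have the following property: for each $s\in\{\pm1\}^M$, some network of cost at most $K$ satisfies $1\le s_if(x_i)\le4$ for all $i$. Define

$$\alpha=\limsup_{K\to\infty}\frac{\log V(K)}{\log K}.$$

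**Lemma 2.** *For every $M$, we have $V(CM^{(d+3)/(2d)})\ge M$. The exponent $\alpha$ is nondecreasing in $L$ and satisfies $\frac{2d}{d+3}\le\alpha\le2$. It equals $\frac{2d}{d+3}$ if $L=1$ or $d=1$.*

The proof is in Appendix A.

## 4 The Cost of a Kernel Machine at Any Depth

We first approximate an arbitrary element of $\mathcal H$ by an infinite-width shallow network.

**Lemma 3 (Ridge truncation).** *Let $\|f\|_{H^{(d+3)/2}(\mathbb R^d)}\le1$ and $R\ge1$. There is a function $f_R$ with*

$$f_R=f\text{ on }B_R,\qquad\|f-f_R\|_\infty\le CR^{-1/2},\qquad\overline{\mathcal C}(f_R)\le CAR^{1/2},$$

*where $C$ depends only on $d$.*

*Proof.* Fourier inversion in polar coordinates gives $f(x)=\int_{\mathbb S^{d-1}}h_\theta(\theta\cdot x)\,d\theta$, where

$$h_\theta(t)=\tfrac12(2\pi)^{-d}\int_{\mathbb R}|s|^{d-1}\hat f(s\theta)e^{ist}ds .$$

By Plancherel's theorem,

$$\int\|h_\theta\|_{H^2}^2\,d\theta\le C\int|\omega|^{d-1}(1+|\omega|^2)^2|\hat f|^2d\omega\le C.$$

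Take a smooth partition of unity $\psi(\cdot-m)$, $m\in\mathbb Z$, with $\psi$ supported in $[-1,1]$. Put $a_m=\|h_\theta\psi(\cdot-m)\|_{H^2}$ and $S_\theta=(\sum a_m^2)^{1/2}\le C\|h_\theta\|_{H^2}$.

Keep the indices with $|m|\le R+1$ or $a_m>S_\theta/\sqrt R$. There are at most $6R$ of them. Let $g_\theta$ be the sum of the kept pieces, so that $g_\theta=h_\theta$ on $[-R,R]$. The Sobolev inequality and bounded overlap give $\|h_\theta-g_\theta\|_\infty\le CS_\theta/\sqrt R$. Cauchy–Schwarz gives $\|g_\theta''\|_{L^1}\le CS_\theta\sqrt R$.

Set $f_R(x)=\int g_\theta(\theta\cdot x)\,d\theta$. Since $\int S_\theta\,d\theta\le C$, the first two claims follow. Moreover,

$$f_R(x)-f_R(0)=\iint\big[\sigma(\theta\cdot x-b)-\sigma(-b)\big]g_\theta''(b)\,db\,d\theta .$$

On a finite set, this integral is a limit of finite sums with no larger total weight. Lemma 1(iii) finishes the proof. ∎

For the converse, we use a row of bumps:

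$$G_N=(2N)^{-1/2}\sum_{m=N+1}^{2N}k(5m\mathbf e,\cdot).$$

Summing Gaussian tails shows that $\|\sum a_mk(5m\mathbf e,\cdot)\|_{\mathcal H}^2\le2\sum a_m^2$, and that

$$\|G_N\|_{\mathcal H}\le1,\qquad0\le G_N\le N^{-1/2},\qquad G_N\le e^{-N^2}\text{ on }\{\mathbf e\cdot x\le0\}.\tag{3}$$

The bump centered at $5m\mathbf e$ contributes $-2(1-e^{-1/2})<-0.78$ times its coefficient to $\Delta_m$. A bump $j$ places away contributes at most $2e^{-(5j-1)^2/2}$ times its coefficient. Thus, for nonnegative coefficients,

$$\Delta_m\sum_{m'}a_{m'}k(5m'\mathbf e,\cdot)\le-\tfrac34a_m\quad\text{if }a_{m'}\le(1+|m-m'|)a_m\text{ for all }m'.\tag{4}$$

**Lemma 4.** *Suppose that $|f-G_N|\le N^{-1/2}/16$ on at least half of the triples numbered $N+1,\dots,2N$. Then $\overline{\mathcal C}(f)\ge\sqrt N/32$.*

*Proof.* By (4), $|\Delta_mG_N|\ge N^{-1/2}/2$ on these triples, so $|\Delta_mf|\ge N^{-1/2}/4$. Apply (2). ∎

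**Theorem 5 (Representation gap).** *For every $d$, every $L$, either cost, and $0<\varepsilon\le1/16$,*

$$\frac1{1000\,\varepsilon}\le\sup_{\|f\|_{\mathcal H}\le1}\ \inf_{\|f-g\|_\infty\le\varepsilon}\overline{\mathcal C}(g)\le\frac{C_dA}\varepsilon .$$

*Moreover, any sequence of networks converging pointwise to $\sum_{m\ge1}m^{-1}k(5m\mathbf e,\cdot)\in\mathcal H$ has diverging cost, even if the depths grow.*

*Proof.* Use Lemma 3 with $R\asymp\varepsilon^{-2}$ and Lemma 4 with $N=\lfloor(16\varepsilon)^{-2}\rfloor$. The last claim follows from (2), (4) and the divergence of $\sum1/m$. ∎

## 5 The Learning Rate of Regularized Networks

We now state the main result. Put

$$\beta=\max\Big\{\frac12,\frac1p\Big\}+\frac1{2p+2},\qquad\gamma(a)=\frac1{1+a\beta}.$$

**Theorem 6 (Sharp learning exponent).** *Fix $d,L\ge1$, $p>0$, and either cost.*

*(a) Let $K=Cn^{\gamma(\alpha)/(2p+2)}$, with $C$ sufficiently large. Let $\hat f$ minimize $\widehat{\mathcal L}$ to within $1/n$ among networks of cost at most $K$. Then*

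$$\sup_{P\in\mathcal P_p}\mathbb E\,\mathcal E(\hat f)\le n^{-\gamma(\alpha)+o(1)}.$$

*Such an $\hat f$ can be chosen to be regularized.*

*(b) Let $0<a<\alpha$. For infinitely many $n$ there is a $P\in\mathcal P_p$ under which, with probability at least $4/5$, every regularized network $f$ satisfies*

$$\mathcal E(f)\ge c\,n^{-\gamma(a)}.$$

*With $a=\frac{2d}{d+3}$, the same conclusion holds for all sufficiently large $n$.*

For comparison, let $\hat f_\lambda$ be kernel ridge regression, the minimizer of $\widehat{\mathcal L}(f)+\lambda\|f\|_{\mathcal H}^2$.

**Proposition 7.** *With $\lambda=n^{-(d+p)/(2d+p)}$, we have $\sup_{\mathcal P_p}\mathbb E\,\mathcal E(\hat f_\lambda)\le C\lambda(\log n)^d$. Without the tail condition, $\lambda=n^{-1/2}$ gives $\mathbb E\,\mathcal E(\hat f_\lambda)\le12n^{-1/2}$ in every dimension.*

Theorem 6(a) and Proposition 7 are proved in Appendix B.

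**Corollary 8.** *Suppose that $(d,p)\ne(1,2)$. At every depth, the worst-case rate of optimally tuned regularized networks over $\mathcal P_p$ is polynomially worse than that of kernel ridge regression.*

*Proof.* We need $\frac{2d}{d+3}\beta>\frac d{d+p}$. A computation gives

$$2\beta(d+p)-(d+3)=\begin{cases}\dfrac{d+p^2-p-3}{p+1},&p\ge2,\\[2mm] d\Big(\dfrac2p-1\Big)+\dfrac{d-1}{p+1},&p\le2.\end{cases}$$

This is positive except at $(1,2)$, where it vanishes. ∎

### 5.1 Construction of a Hard Distribution

*Proof of Theorem 6(b).* Write $\gamma=\gamma(a)$, $M=\lceil n^{1-\gamma}\rceil$ and $Q=C_0M^{1/a}$, where $C_0\ge1$ is a large constant. We consider only those $n$ with $V(Q)\ge M$. By the definition of $\alpha$, there are infinitely many when $a<\alpha$. By Lemma 2, every $n$ qualifies when $a=\frac{2d}{d+3}$. Let $x_1,\dots,x_M$ be the points from the definition of $V(Q)$.

For a small constant $\kappa>0$, set

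$$N=\big\lceil(\kappa n^{-\gamma})^{-1/(p+1)}\big\rceil,\qquad q_1=\tfrac12(11N)^{-p},\qquad\varepsilon=q_1/N .$$

Then $\varepsilon\asymp\kappa n^{-\gamma}$ and $n\varepsilon\le\kappa M$.

Next let $q_2=\frac12(3R)^{-p}$ and $\nu=nq_2/M$. If $p\ge2$, take $R=1$. If $p<2$, choose $R$ so that $\nu=1$. In both cases, for large $n$,

$$R\ge1,\qquad\nu\ge1,\qquad R\sqrt\nu\asymp n^{\gamma\max\{1/2,1/p\}}.\tag{5}$$

The target is $f^*=G_N$, and the distribution has three parts.

- **Signal.** Mass $q_1$ is uniform on the $3N$ points of the triples $N+1,\dots,2N$. Here $Y=f^*(X)$.
- **Noise.** Mass $q_2$ is uniform on the points $z_i=R(x_i-2\mathbf e)$. Here $Y=f^*(X)+\xi$, where $\xi$ is a fair sign.
- **Remainder.** All other mass is at the origin, with $Y=f^*(0)$.

The signal lies in $B_{11N}$ and the noise in $B_{3R}$, so this law belongs to $\mathcal P_p$. Since $\mathbf e\cdot z_i\le-R$, (3) shows that $f^*$ is smaller than every power of $1/n$ at the noise points and at the origin.

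**A likely event.** Let $S_i$ be the sum of the noise signs observed at $z_i$. We have $\mathbb ES_i^2=\nu$ and $\mathbb ES_i^4\le4\nu^2$, so Hölder's inequality gives $\mathbb E|S_i|\ge\sqrt\nu/2$. The Efron–Stein inequality gives $\operatorname{Var}\sum_i|S_i|\le4M\nu$.

By the inequalities of Chebyshev and Markov, for large $n$ the following hold together with probability at least $4/5$. There are at most $2nq_1$ signal samples and at most $2M\nu$ noise samples, and

$$\sum_i|S_i|\ge M\sqrt\nu/4,\qquad\sum_iS_i^2\le10M\nu .$$

We work on this event and measure fit by the gain $\Gamma(f)=n\big(\widehat{\mathcal L}(0)-\widehat{\mathcal L}(f)\big)$.

**Accurate networks are expensive and gain little.** Suppose that $\mathcal E(f)\le\varepsilon/1536$. Each signal point has mass $\varepsilon/3$, so the clipped error exceeds $N^{-1/2}/16$ at no more than $N/2$ of them. At the others, $f=\tilde f$. Lemma 4 gives

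$$\mathcal C(f)\ge\sqrt N/32\ge\tfrac1{32}\,\kappa^{-1/(2p+2)}\,n^{\gamma/(2p+2)}.\tag{6}$$

Put $h=\tilde f-f^*$. Each noise point has mass $\nu/n$, so $\sum_ih(z_i)^2\le n\varepsilon/\nu$. Also $\Gamma(f^*)\le2n\varepsilon+o(1)$ by (3). Clipping lowers the training loss, and therefore

$$\Gamma(f)\le\Gamma(\tilde f)\le\Gamma(f^*)+2\sum_iS_ih(z_i)\le(2\kappa+7\sqrt\kappa)M+o(1).\tag{7}$$

**A cheaper network gains more.** Choose signs with $s_iS_i=|S_i|$. Take a network $g_s$ of cost at most $Q$ with $1\le s_ig_s(x_i)\le4$. Set

$$\delta=\frac1{128\sqrt\nu},\qquad g_0(x)=\delta\,g_s(x/R+2\mathbf e).$$

By Lemma 1(i), $\mathcal C(g_0)\le\delta Q/R$ and $|g_0(0)|\le7\delta Q$.

We must remove $g_0$ from the signal points and the origin without adding a layer. Define a continuous piecewise linear function $\phi$ that is zero on $(-\infty,-R]$, is affine on $[-R,0]$, and equals $g_0(t\mathbf e)$ for $t\ge0$. By Lemma 1(iv), its slope has total variation at most $19\delta Q/R$. Hence $\phi(\mathbf e\cdot x)$ is a shallow network with at most that total weight.

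Let $g(x)=g_0(x)-\phi(\mathbf e\cdot x)$. This network vanishes on the ray $\{t\mathbf e:t\ge0\}$ and satisfies $\delta\le s_ig(z_i)\le4\delta$. Lemma 1(ii)–(iii), (5), and the identity $(1-\gamma)/a=\gamma\beta$ give

$$\mathcal C(g)\le\frac{CQ}{R\sqrt\nu}\le C'n^{\gamma/(2p+2)},\tag{8}$$

where $C'$ does not depend on $\kappa$. Its gain satisfies

$$\Gamma(g)\ge2\delta\sum_i|S_i|-16\delta^2\cdot2M\nu-o(1)\ge\frac M{512}-o(1).\tag{9}$$

Fix $\kappa$ sufficiently small. For large $n$, (6)–(9) show that $g$ dominates $f$. So every regularized network has error greater than $\varepsilon/1536\ge cn^{-\gamma}$. ∎

## 6 Gaps on Fixed Distributions

The distribution in Theorem 6(b) depends on $n$. We now give three gaps in which it does not.

### 6.1 An Exponential Gap for a Single Kernel Function

Let $X$ put mass $1/4$ on each of $0$ and $\mathbf e$. Spread the remaining mass over $z_j=2^j\mathbf e$, $j\ge2$, in proportion to $1/(j\log^2j)$. Let $Y=k(0,X)+\xi$, where $\xi$ is a fair sign.

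**Theorem 9.** *With probability tending to one, every regularized network has $\mathcal E(f)\ge c/\log^2n$, where $c$ is an absolute constant. This holds simultaneously for all depths under the path cost, and for all $L\le\sqrt n$ under weight decay.*

Kernel ridge regression has expected error at most $12n^{-1/2}$ on this problem.

*Proof.* Let $J=\lceil n/\log^2n\rceil$. The points $z_j$ with $J\le j\le2J$ have mass of order $1/n$. The number of them sampled exactly once has mean of order $J$ and, by Efron–Stein, variance $O(n)$. So with probability tending to one there are at least $cJ$ such points.

If $\mathcal E(f)<c'/\log^2n$ for a small $c'$, then $|f-f^*|\le1/2$ at some $21$ of these points. Also $|f(0)-f(\mathbf e)|\ge1/4$, so $\mathcal C(f)\ge1/4$.

Let $g$ be a sum of $21$ hat functions of $\mathbf e\cdot x$ that equals $Y-f$ at those points and vanishes at every other atom. Then

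$$\mathcal C(g)\le CA2^{-J},\qquad\widehat{\mathcal L}(f+g)\le\widehat{\mathcal L}(f)-\frac{21}{4n},$$

with $C$ absolute. Put $\bar f=(1-1/n)(f+g)$. Convexity and $\widehat{\mathcal L}(0)\le4$ give $\widehat{\mathcal L}(\bar f)\le\widehat{\mathcal L}(f)-5/(4n)$. By Lemma 1,

$$\mathcal C(\bar f)\le(1-1/n)\big(1+(4\,\mathcal C(g))^r\big)^{1/r}\mathcal C(f)\le\mathcal C(f).$$

The last inequality holds for large $n$ because $(4\,\mathcal C(g))^r$ decays faster than any power of $n$, uniformly over the stated depths. Thus $\bar f$ dominates $f$. ∎

### 6.2 A Polynomial Gap for Gaussian Inputs

Neither heavy tails nor atoms are necessary. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

**Theorem 10.** *Let $X\sim N(0,I_d)$ and $Y=F(X)+\xi$, where $\xi\sim N(0,1)$ is independent of $X$ and*

$$F=\sum_{m\ge1}m^{-2/3}k(5m\mathbf e,\cdot)\in\mathcal H.$$

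*For each $d$ and $L$ there is an $\eta>0$ such that, with probability tending to one, every network regularized by the path cost has*

$$\|f-F\|_n^2\ge n^{-1+\eta}.$$

*In contrast, $\mathbb E\|\hat f_{1/n}-F\|_n^2\le C(\log n)^{3d/2}/n$.*

The proof is in Appendix C.

### 6.3 A Noiseless Gap in High Dimension

**Proposition 11.** *Let $X=SZ/\sqrt d$, where $Z\sim N(0,I_d)$ and $S$ is independent and uniform on $\{1,2\}$. Let $Y=k(0,X)$. If $d$ is large and $n\le d/(100A)^2$, then with probability at least $1-e^{-d/32}$ every regularized network has $\mathcal E(f)\ge1/100$.*

By Proposition 7, the kernel reaches any fixed error with a number of samples that does not depend on $d$.

*Proof.* With the stated probability, the $n\times d$ data matrix has least singular value at least $1/2$. This follows from the bound $\mathbb P(s_{\min}\le\sqrt d-\sqrt n-t)\le e^{-t^2/2}$ for standard Gaussian matrices. A linear function with $|w|\le2\sqrt n$ then interpolates the data, at cost at most $4A\sqrt n$. So every regularized $f$ has $\mathcal C(f)\le5A\sqrt n$.

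By (1), $\mathbb E|\tilde f(X)-\tilde f(0)|\le2\,\mathcal C(f)/\sqrt d\le1/10$. The $L^1$ distance from $Y$ to the constants tends to $(e^{-1/2}-e^{-2})/2>1/5$ as $d\to\infty$. Hence $\mathbb E|\tilde f(X)-Y|\ge1/10$. ∎

## 7 Conclusion

The gap between the Gaussian RKHS and norm-bounded ReLU networks persists at every depth, and it has a statistical cost. That cost is polynomial under a tail condition and can be exponential without one.

Our results concern global optimizers with unpenalized biases. For $d,L\ge2$ the exact rate is expressed through $\alpha$, which we bound but do not compute. The comparison with kernels does not depend on its value. Theorem 10 is limited to the path cost and the in-sample error, and we do not determine its best exponent.

## Appendix A: Memorization and Covering Numbers

*Proof of Lemma 2.* Place $M$ disjoint smooth bumps of height $2$ and radius of order $M^{-1/d}$ in $B_1$, with arbitrary signs. Their sum has $H^{(d+3)/2}$ norm at most $CM^{(d+3)/(2d)}$. Lemma 3 with $R=1$ gives the first claim and the lower bound on $\alpha$. Monotonicity in $L$ follows from $f=\sigma(f)-\sigma(-f)$.

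For $\alpha\le2$, fix points $x_1,\dots,x_M\in B_1$ and independent fair signs $s_i$. Let

$$\rho_l=\mathbb E\sup_g\Big|\sum_is_i(g(x_i)-g(0))\Big|,$$

where $g$ ranges over pre-activations in layer $l$ with path cost at most $1$. Then $\rho_1\le\sqrt M$.

Up to a constant, each such pre-activation in layer $l+1$ is an absolutely convex combination of functions $\sigma(g)$ with $g$ from layer $l$. On $B_1$ we may assume that $|g(0)|\le1$, again up to a constant. The contraction inequality gives $\rho_{l+1}\le2\rho_l+3\sqrt M$. If the points can be memorized at cost $K$, then $|f(0)|\le4+K$ for each memorizing network, and so $M\le C(1+K)\sqrt M$. This proves $\alpha\le2$.

If $d=1$, alternating signs on $M\ge3$ points of $[-1,1]$ force the slope to vary by at least $(M-1)^2$. Lemma 1(iv) gives $\alpha=1/2$.

For $L=1$ we use two known results. A shallow network of cost $K$ is approximated on $B_1$ by $m$ neurons and an affine term with uniform error $CKm^{-(d+3)/(2d)}$ (Siegel, 2025). Such approximants have VC dimension $O(m\log m)$ (Bartlett et al., 2019). Taking the error to be $1/2$ gives $V(K)\le CK^{2d/(d+3)}\log K$ for large $K$. ∎

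The next lemma shows that memorization controls covering numbers. It does not require the cost to be convex.

**Lemma 12.** *Let $K,R\ge1$ and $0<u\le1$. On any $m$ points of $B_R$, the clipped networks of cost at most $K$ have a sup-norm $u$-cover of size $\mathcal N(u)$ with*

$$\log\mathcal N(u)\le C\big(1+V(CKR/u)\big)\log^3(CmKR/u).$$

*Proof.* If $|f(0)|>2+KR$, then $\tilde f$ is identically $2$ or $-2$ on $B_R$. Every other network takes values in $[-4KR,4KR]$ there. For these networks, record the integers $\lfloor5f/u\rfloor$ at the $m$ points. Each entry has at most $\ell\le CKR/u$ possible values.

Take a maximal family $\mathcal F$ of such patterns in which any two differ by at least $5$ somewhere. Its representatives form a $u$-cover.

A *cube* is a set of coordinates together with a pair $(a_x,b_x)$, $b_x-a_x\ge5$, at each of them. A family *contains* the cube if it realizes every choice of one value from each pair. We claim that a subfamily of size at least $(3m\ell^2)^j$ contains at least $2^j$ cubes.

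For $j=0$, use the empty cube. For the induction step, pair off the members and apply the pigeonhole principle. This gives a coordinate $x$, values $a,b$ with $b-a\ge5$, and two subfamilies of size at least $(3m\ell^2)^{j-1}$ taking these respective values at $x$. Their cubes do not use $x$. Each cube common to both yields an additional cube that does use $x$. The two counts therefore add, which proves the claim.

Let $D$ be the largest dimension of a cube in $\mathcal F$. There are at most $(1+m\ell^2)^D$ cubes of dimension at most $D$. Hence

$$\log|\mathcal F|\le C(1+D)\log^2(3m\ell^2).$$

In a cube of dimension $D$, at least $D/(C\log\ell)$ coordinates have their gap $b_x-a_x$ in a common interval $[w,2w)$ with $w\ge5$. Given signs $s$ on these coordinates, take the networks realizing the corresponding vertex and the opposite vertex. Their difference $g$ satisfies

$$\tfrac45w\le5s_xg(x)/u\le\tfrac{11}5w .$$

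Rescale its values and its domain. By Lemma 1(i)–(ii), these points can be memorized at cost $CKR/u$. Thus $D\le C\,V(CKR/u)\log\ell$. ∎

## Appendix B: Upper Bounds

*Proof of Theorem 6(a).* Among the admissible near-minimizers, choose one whose cost is within $1$ of their infimum. No network dominates it, which proves the last claim.

Let $\tau=n^{-\gamma(\alpha)}$, so that $\tau^{-\alpha\beta}=n\tau$. Apply Lemma 3 to $f^*$ with radius $R_0=\tau^{-1/(p+1)}$. The resulting function $f_0$ satisfies

$$\overline{\mathcal C}(f_0)<K,\qquad\mathbb E(f_0(X)-f^*(X))^2\le CR_0^{-p-1}=C\tau .$$

In particular, $\widehat{\mathcal L}(\hat f)\le\widehat{\mathcal L}(f_0)+1/n$.

Write $P$ and $P_n$ for population and sample averages. Put $\xi=Y-f^*(X)$, $h=\tilde f-f^*$ and $\ell_f=h^2-2\xi h$. Then $P\ell_f=\mathcal E(f)$ and $\mathbb EP_n\ell_{\hat f}\le C\tau$. It therefore suffices to show that

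$$\mathbb E\sup_{\mathcal C(f)\le K}(P-2P_n)\ell_f\le n^{o(1)}\tau.\tag{10}$$

Split $\mathbb R^d$ into $B_1$, the $O(\log n)$ dyadic shells needed to cover $B_{\tau^{-1/p}}$, and an exterior region. Each region of mass at most $\tau$, including the exterior, contributes $O(\tau)$ to (10).

Fix another region, with mass $q>\tau$ and outer radius $R\le2\tau^{-1/p}$, and set $h=0$ outside it. Since $q\le(R/2)^{-p}$,

$$K^2R^2q\le C\tau^{1-2\beta}.\tag{11}$$

Decompose

$$(P-2P_n)\ell_f=\big[Ph^2-\tfrac32P_nh^2\big]+\big[4P_n\xi h-\tfrac12P_nh^2\big].$$

Symmetrization with an independent sample bounds the expected supremum of the first bracket by

$$\frac2n\,\mathbb E\sup_h\sum_j\Big(\tfrac54s_jh(X_j)^2-\tfrac14h(X_j)^2\Big),$$

where the $s_j$ are fair signs.

Condition on the inputs, of which $m$ lie in the region. Both brackets are now controlled by expressions $n^{-1}\mathbb E\sup_h(Z_h-c|h|_2^2)$. Here $|h|_2$ is the Euclidean norm of the sampled values, and $Z_h$ is a centered process with $Z_0=0$. Since $h$ and $\xi$ are bounded, its increments are sub-Gaussian at scale $C|h-h'|_2$.

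Replace $h$ by a point $h'$ of a sup-norm $u$-cover, and note that $|h|_2^2\ge\frac12|h'|_2^2-mu^2$. The exponential moment bound over the cover, together with Dudley's bound for $h-h'$, gives

$$\mathbb E\sup_h(Z_h-c|h|_2^2)\le C\Big(1+\log\mathcal N(u)+mu^2+\sqrt m\int_{1/n}^u\sqrt{\log\mathcal N(v)}\,dv\Big).$$

By Lemma 12, $\log\mathcal N(v)\le n^{o(1)}(KR/v)^\alpha$ uniformly for $1/n\le v\le1$. Since $\alpha\le2$, the right side is at most $n^{o(1)}\big((KR/u)^\alpha+mu^2\big)$.

Take $u=\sqrt{\tau/q}$, and use $\mathbb Em=nq$ and (11). The bound becomes

$$n^{o(1)}\big(\tau^{-\alpha\beta}+n\tau\big)=n^{1+o(1)}\tau .$$

Dividing by $n$ and summing over the regions proves (10). ∎

*Proof of Proposition 7.* Let $\Sigma$ be the second-moment operator of $k(X,\cdot)$, and let $D(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$. For features of norm at most $1$ and conditional noise variance at most $v$, Mourtada and Rosasco (2022) prove

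$$\mathbb E\|\hat f_\lambda-f^*\|_{L^2(P)}^2\le\Big(1+\frac1{\lambda n}\Big)^2\lambda\|f^*\|_{\mathcal H}^2+\Big(1+\frac1{\lambda n}\Big)\frac{vD(\lambda)}n .$$

For $\lambda\ge1/n$, this is at most $4\lambda+8D(\lambda)/n$. The bound $D(\lambda)\le1/\lambda$ gives the second claim.

For any subspace $U\subset\mathcal H$,

$$D(\lambda)\le\dim U+\lambda^{-1}\,\mathbb E\operatorname{dist}(k(X,\cdot),U)^2 .$$

For each center $z$, the functions $(x-z)^\mu e^{-|x-z|^2/2}/\sqrt{\mu!}$, $\mu\in\mathbb N^d$, form an orthonormal basis of $\mathcal H$. When $|x-z|\le1$, those of degree at most $j$ approximate $k(x,\cdot)$ with squared error at most $1/(j+1)!$. Cover $B_R$ by $CR^d$ unit balls and take $j\asymp\log n$. For $\lambda\ge1/n$, we obtain

$$D(\lambda)\le C(R\log n)^d+\lambda^{-1}\,\mathbb P(|X|>R).\tag{12}$$

The choice $R=\lambda^{-1/(d+p)}$ proves the first claim. ∎

## Appendix C: Gaussian Inputs

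In this appendix $\mathcal C$ is the path cost, which is convex.

**Lemma 13.** *For each $d$ and $L$ there is a $\theta\in(0,\frac12]$ with the following property. For any $n$ points in $B_1$, independent standard normal $\xi_j$, and $0<\delta\le1$,*

$$\mathbb E\sup\big\{\sqrt n\,\langle\xi,f\rangle_n:\overline{\mathcal C}(f)\le1,\ \|f\|_n\le\delta\big\}\le C\delta^\theta .$$

*Proof.* We use induction on the depth. For affine functions the bound holds with $\theta=\frac12$.

Suppose that it holds at one depth, and let $T$ be the functions of that depth with cost at most $1$ and $|g(0)|\le1$. By Sudakov's inequality, each $\delta$-ball in $T$ is covered by $\exp(C\delta^{2\theta-2})$ balls of radius $\delta/2$. Summing over dyadic scales shows that $T$ has metric entropy at most $C\delta^{2\theta-2}$. The same holds for $\pm\sigma(T)$.

On $B_1$, every function $f$ of cost at most $1$ at the next depth lies, up to a constant, in the closed convex hull of $\pm\sigma(T)$. Let $\Pi$ be the empirical orthogonal projection onto the functions that are constant on the cubes of a grid of side $h\le1$.

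The set $(I-\Pi)(\pm\sigma(T))$ has radius at most $Ch$, by the Lipschitz bound. Dudley's inequality bounds its Gaussian supremum by $Ch^\theta$. This also bounds the contribution of $(I-\Pi)f$, since $I-\Pi$ is linear and annihilates constants. The contribution of $\Pi f$ is at most $C\delta h^{-d/2}$.

Taking $h=\delta^{1/(\theta+d/2)}$ proves the bound with the new exponent $\theta/(\theta+d/2)$. ∎

*Proof of Theorem 10.* Conditionally on the inputs, kernel ridge regression has in-sample error at most $\lambda\|F\|_{\mathcal H}^2+D(\lambda)/n$, where $D$ is computed for the empirical law. Apply (12) with $R=C\sqrt{\log n}$ and take expectations. This gives the kernel bound.

For the networks, put $\rho=\log n$. We use finitely many events that do not depend on $f$ and have probability tending to one. The first is that all inputs lie in $B_\rho$. Suppose that

$$\|f-F\|_n^2<n^{-1+\eta},\qquad\eta\le\tfrac14 .$$

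Write $K=\mathcal C(f)$ and $\zeta=Y-f$. We construct a network that dominates $f$.

**Step 1: $K\ge c\rho^{1/6}$.** We may assume that $K\le\rho$. Consider the triples inside $B_{\sqrt\rho/2}$. The ball of radius $\rho^{-3}$ about each of their points has probability at least $n^{-1/8-o(1)}$. With high probability, each such ball contains at least $n^{3/4}$ samples.

At one of those samples the error is at most $n^{-1/8}$. The Lipschitz bounds then give $|f-F|\le2\rho^{-2}$ at the center. By (2) and (4),

$$K\ge c\sum_{m\le\sqrt\rho/12}m^{-2/3}\ge c'\rho^{1/6}.$$

**Step 2: dropping the distant bumps saves cost.** A single Gaussian has finite $\overline{\mathcal C}$. Indeed, in the proof of Lemma 3 its $h_\theta''$ is a multiple of the Fourier transform of $|s|^{d+1}e^{-s^2/2}$, and is therefore integrable.

Let $f_0$ be the part of the series for $F$ with $m\le\kappa\sqrt\rho$. For a sufficiently small constant $\kappa$,

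$$\overline{\mathcal C}(f_0)\le C\kappa^{1/3}\rho^{1/6}\le K/2 .$$

We have $\|k(z,\cdot)\|_{L^2(P)}\le e^{-|z|^2/6}$. Hence there is a $b\in(0,\frac18]$, independent of $\eta$, such that $\|F-f_0\|_n\le n^{-b}/2$ with high probability. So $u=f-f_0$ satisfies $\|u\|_n\le n^{-b}$.

Put $b'=b\theta/2$ and fix $\eta=b'/6$. Apply Lemma 13 to $u(\rho\,\cdot)/(2K\rho)$ and use Markov's inequality. This gives $\langle\xi,u\rangle_n\le Kn^{-1/2-b'}$ with high probability, uniformly in $f$. Bounding $\langle F-f,u\rangle_n$ by Cauchy–Schwarz, we obtain

$$\langle\zeta,u\rangle_n\le2Kn^{-1/2-b'}.\tag{13}$$

**Step 3: the residual contains cheap noise.** Take $M\asymp n^{2\eta}$ disjoint smooth bumps $\psi_i$ in $B_1$, of height $1$ and radius of order $M^{-1/d}$. Put

$$\phi=\sum_i\operatorname{sign}\big(\langle\xi,\psi_i\rangle_n\big)\psi_i .$$

With high probability, $\sum_j\psi_i(X_j)^2\asymp n/M$ for all $i$. Given the inputs, the variables $\langle\xi,\psi_i\rangle_n$ are independent Gaussians. Hence $\langle\xi,\phi\rangle_n\ge2w$ with high probability, where $w=c\sqrt{M/n}$. Since $\|f-F\|_n=o(w)$, it follows that $\langle\zeta,\phi\rangle_n\ge w$.

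The $H^{(d+3)/2}$ norm of $\phi$ is at most $CM^2$. Lemma 3 gives a function $\phi_\rho$ that equals $\phi$ on the sample and has $\overline{\mathcal C}(\phi_\rho)<Q$, where $Q=n^{5\eta}$.

**Step 4: exchanging signal for noise.** Let $t=wQ/K$, which tends to zero, and set

$$g=(1-t)f+tf_0+\tfrac w2\phi_\rho .$$

By convexity, $\overline{\mathcal C}(g)<(1-t)K+tK/2+wQ/2=K$. By (13) and $Qn^{-b'}\to0$, we have $t\langle\zeta,u\rangle_n\le o(w^2)$ and $t\|u\|_n=o(w)$. Therefore

$$\widehat{\mathcal L}(f)-\widehat{\mathcal L}(g)=w\langle\zeta,\phi\rangle_n-2t\langle\zeta,u\rangle_n-\big\|\tfrac w2\phi-tu\big\|_n^2\ge\big(\tfrac34-o(1)\big)w^2>\frac1n .$$

A network of cost at most $K$ that approximates $g$ closely enough on the sample dominates $f$. ∎
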